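\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pd}{P_{\mathrm{dead}}}

\title{Sharp dying ReLU probabilities for the LPS initialization\\ and a phase transition at eight re-initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network may be constant at initialization. The linear product structure (LPS) initialization of Chen, Hao and He reduces this risk by repeatedly redrawing negative parameters in randomly selected layers. We replace their two bounds on the born dead probability by a single smaller bound, and show that it has the exact decay rate in the number of rounds for every architecture and all selection probabilities. For their selection probabilities, the bound equals the true probability up to an explicit error, uniformly in the depth. We then select every layer in every round and find a phase transition. At width $m$, the network survives to depth $e^{\Theta(m)}$ after at most seven rounds, and to depth $e^{\Theta(m^2)}$ after eight. Thus width of order $\sqrt{\log n}$ suffices at depth $n$, in place of the usual $\log n$, and this order is optimal.
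\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item The decay rate of the born dead probability under LPS re-initialization is determined exactly.
\item At fixed width, the original selection probabilities require on the order of $2^n$ rounds.
\item Eight rounds over all layers reduce the required width to $\Theta(\sqrt{\log n})$, and seven do not.
\end{itemize}

\noindent\textbf{Keywords:} weight initialization; dying ReLU; deep narrow networks; phase transition

\section{Introduction}

If a hidden layer of a ReLU network vanishes on the whole input domain at initialization, the network is constant and gradient descent cannot repair it. Such a network is called \emph{born dead}. For independent symmetric parameters, $n$ layers and hidden widths $m_\ell$, Lu, Shin, Su and Karniadakis \cite{Lu} proved that the probability $\Pd$ of this event is at most $1-\prod_{\ell<n}(1-2^{-m_\ell})$. Hence width of order $\log n$ is sufficient. Rister and Rubin \cite{RR} studied the tightness of this bound. They also observed that one layer with only negative parameters is fatal, so that at width $m$ the survival probability is at most $(1-2^{-m(m+1)})^{n-2}$. One can avoid the problem by giving up independence, for instance through data-dependent sign flips \cite{RR}, shared parameters \cite{BD} or specially constructed matrices \cite{Lee}. Alternatively, one can give up symmetry. The randomized asymmetric initialization of \cite{Lu}, developed further in \cite{SS}, makes one parameter of each neuron positive. It replaces $2^{-m_\ell}$ by $(1/2-\gamma_\ell)^{m_\ell}$, with unquantified constants $\gamma_\ell$ that depend on the architecture and the data.

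The \emph{LPS initialization} of Chen, Hao and He \cite{CHH} breaks the symmetry gradually. In each of $N$ rounds, layer $\ell$ is selected with probability $p_\ell$ and some of its negative parameters are redrawn. Their main results \cite[Theorems 4.1 and 4.2]{CHH} are
\begin{align}
\Pd&\le 1-\prod_{\ell=1}^{n-1}\Big(1-2^{-m_\ell}\big(1-p_\ell+p_\ell(1-\delta/2)^{m_\ell}\big)\Big)\qquad (N=1),\label{old1}\\
\Pd&\le 1-\prod_{\ell=1}^{n-1}\Big(1-\frac{m_\ell(m_{\ell-1}+1)}{2}\Big(1-\frac{p_\ell}{4}\Big)^N\Big),\label{oldN}
\end{align}
where $\delta\le1/2$ is unspecified. The second bound is informative only for large $N$, and it deteriorates as the network gets wider. We know of no sharper upper bound, and no lower bound, for this scheme.

This paper makes two contributions. First, we find the sharp form of \eqref{old1} and \eqref{oldN}, with matching lower bounds (Theorems \ref{T1} and \ref{T2}). Second, we show that eight rounds over all layers lower the risk per layer from $e^{-\Theta(m)}$ to $e^{-\Theta(m^2)}$ (Theorem \ref{T3}). The latter is the order in the obstruction of Rister and Rubin. The bounds above control the risk in a layer by its worst possible input, and cannot detect this effect. We obtain it by showing that the signal spreads over a positive fraction of the neurons and then rarely leaves that state.

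\section{Problem setup and the law of the re-initialized weights}

For $n\ge2$ and $c>0$, consider on $\Omega=[-c,c]^{m_0}$ the network
\[
f^0(x)=x,\qquad f^\ell=\sigma(W^\ell f^{\ell-1}+b^\ell)\quad(1\le\ell<n),\qquad y=W^nf^{n-1}+b^n,
\]
where $\sigma(t)=\max(t,0)$ acts entrywise and $\theta^\ell=(W^\ell,b^\ell)\in\R^{m_\ell\times(m_{\ell-1}+1)}$. Let $\Pd$ be the probability that $y$ is constant on $\Omega$ after the following two steps, in which all random choices are independent.

\begin{itemize}
\item \textbf{Initialization.} Draw the entries of $\theta^\ell$ from $\mathcal N(0,v_\ell^2)$, where $v_\ell^2=\frac{2}{m_\ell(m_{\ell-1}+1)}$ for $\ell<n$ and $v_n^2=\frac1{m_{n-1}+1}$.
\item \textbf{Re-initialization, repeated $N\ge0$ times.} Select each layer $\ell$ with probability $p_\ell$. In a selected layer, redraw each negative entry from $\mathcal N(0,v_\ell^2)$ with probability $1/2$.
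\end{itemize}

We call $(p_\ell)$ the \emph{schedule}. The theorems of \cite{CHH} are stated for the \emph{geometric schedule} $p_\ell=2^\ell/(2^{n+1}-1)$. The \emph{full schedule} is $p_\ell\equiv1$.

\begin{remark}
This is the model used in the proofs of \eqref{old1} and \eqref{oldN} in the appendix of \cite{CHH}. The pseudocode there does not display the restriction to negative entries, and selects layers with probability close to $1/2$. We follow the proofs, and allow any schedule in Theorem \ref{T1}.
\end{remark}

Throughout, $Z,Z_0,Z_1,\dots$ are independent standard normal variables. Let $\nu_q$ be the law of $|Z|$ times an independent sign that is negative with probability $q$. Layer $\ell$ is selected $K_\ell\sim\mathrm{Bin}(N,p_\ell)$ times. At each selection, a negative entry remains negative with probability $3/4$. Which draw is finally kept does not depend on the absolute values of the draws. Therefore, given $K_\ell=k$, the entries of $\theta^\ell/v_\ell$ are independent with law $\nu_{q_k}$, where
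\[
q_k=\tfrac12\big(\tfrac34\big)^k .
\]
In particular, the absolute values are independent of all signs, and their law depends neither on $N$ nor on the schedule. We define
\begin{equation}\label{defa}
\lambda_\ell=1-p_\ell\big(1-(3/4)^{m_\ell}\big),\qquad
a_\ell=\E\big[q_{K_\ell}^{\,m_\ell}\big]=2^{-m_\ell}\lambda_\ell^N,\qquad
\kappa=P\Big(|Z_0|\ge c\sum_{j=1}^{m_0}|Z_j|\Big).
\end{equation}

\section{Theoretical analysis of the born dead probability}

The first two theorems give the sharp form of \eqref{old1} and \eqref{oldN}.

\begin{theorem}\label{T1}
\textbf{(Arbitrary schedule)} For all widths, all schedules and all $N\ge0$,
\begin{equation}\label{main}
\kappa^{m_1}a_1\le\Pd\le B:=1-(1-\kappa^{m_1}a_1)\prod_{\ell=2}^{n-1}(1-a_\ell).
\end{equation}
Moreover, $\Pd\ge\gamma\max_{\ell<n}a_\ell$, where $\gamma>0$ depends only on $c$ and the architecture. Consequently $\Pd=\Theta\big(\max_{\ell<n}\lambda_\ell^N\big)$ as $N\to\infty$.
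\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A1}.
\end{proof}

\begin{theorem}\label{T2}
\textbf{(Geometric schedule)} Let $p_\ell=2^\ell/(2^{n+1}-1)$, $m=\min_{1\le\ell<n}m_\ell$ and $\lambda=1-p_1(1-(3/4)^m)$. For all depths, all widths and all $N\ge0$,
\begin{equation}\label{error}
0\le B-\Pd\le\big(32+52c\sqrt{m_0}\big)\,2^{-m}\lambda^{2N}.
\end{equation}
If all hidden widths equal $m$ and $N\ge1$, then also
\begin{equation}\label{leading}
0\le\Pd-\Big(\frac\kappa2\Big)^m\lambda^N\le\frac{2^{-m}\lambda^{2N}}{1-\lambda^{2N}}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A2}.
\end{proof}

\begin{remark}
For $N=1$, \eqref{main} gives \eqref{old1} with $\delta=1/2$, the best value permitted there, and gains a further factor $\kappa^{m_1}$ in the first layer. Compared with \eqref{oldN}, the prefactor $m_\ell(m_{\ell-1}+1)/2$ becomes $2^{-m_\ell}$, and the rate $p_\ell/4$ becomes $p_\ell(1-(3/4)^{m_\ell})$. By \eqref{leading}, at a fixed common width we have $\Pd\sim(\kappa/2)^m\lambda^N$ as $N/2^n\to\infty$, uniformly in $n$. Since $-\log\lambda\le p_1/(1-p_1)$, achieving $\Pd\le\epsilon$ requires
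\[
N\ge(2^n-2)\log\frac{(\kappa/2)^m}{\epsilon}.
\]
No improvement of the analysis can therefore remove the exponential cost of the geometric schedule.
\end{remark}

For the full schedule, Theorem \ref{T1} gives $\Pd\le nq_N^m$. From the eighth round on, the true dependence on the depth is much weaker.

\begin{theorem}\label{T3}
\textbf{(Full schedule)} Let $p_\ell\equiv1$, let all hidden widths equal $m$, and put $q=q_N$. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] If $N\ge8$, then for all $m\ge1$ and $n\ge2$,
\begin{equation}\label{super}
\max\Big\{(\kappa q)^m,\ 1-\big(1-q^me^{-Cm^2}\big)^{\lfloor n/2\rfloor-1}\Big\}\le\Pd\le Cq^m\big(1+ne^{-m^2/C}\big).
\end{equation}
\item[(ii)] If $N\le7$, then for all $m\ge C$ and $n\ge2$,
\begin{equation}\label{sub}
1-(2+c\sqrt{m_0})\exp\big(-(n-2)e^{-Cm}\big)\le\Pd\le nq^m.
\end{equation}
\end{enumerate}
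In particular, let $n_*$ be the smallest depth with $\Pd\ge1/2$. As $m\to\infty$ with $c$ and $m_0$ fixed, uniformly in $N$,
\[
\log n_*=\begin{cases}\Theta(m),&N\le7,\\ mN\log(4/3)+\Theta(m^2),&N\ge8.\end{cases}
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A3}.
\end{proof}

\begin{remark}
We add three comments on Theorem \ref{T3}.
\begin{itemize}
\item \textbf{Optimal width.} For $N=8$ and $\epsilon\le1/2$, a width $m=O(\sqrt{\log n}+\log(1/\epsilon))$ gives $\Pd\le\epsilon$. The order $\sqrt{\log n}$ is optimal among all initializations whose parameters are independent and nonpositive with probability at least a fixed $q>0$. Indeed, the argument of \cite{RR} bounds their survival probability by $(1-q^{m(m+1)})^{n-2}$.
\item \textbf{Why eight.} The law $\nu_q$ has mean $\mu=(1-2q)\sqrt{2/\pi}$. For $2\le\ell<n$ and $v=v_\ell$, the matrix $\E W^\ell$ has operator norm
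\begin{equation}\label{gain}
g=mv\mu=\frac2{\sqrt\pi}\Big(1-\big(\tfrac34\big)^N\Big)\sqrt{\frac m{m+1}}.
\end{equation}
As $m\to\infty$, this tends to $0.977\ldots$ for $N=7$ and to $1.015\ldots$ for $N=8$. Below $1$, the signal stays comparable to the biases, and $m$ unfavourable biases suffice to kill a layer. Above $1$, the signal outgrows the biases.
\item \textbf{Other variances.} For large $m$, the proof of the upper bound in \eqref{super} uses only $N\ge1$ and $g\ge1.013$. If the weights and biases of these layers have the variance $v^2=2/m$ that \cite{He} uses for the weights, this bound already holds after one round.
\end{itemize}
\end{remark}

\section{A numerical example}

We evaluate the bounds for the one-dimensional test network of \cite{CHH}, which has ten hidden layers of width $2$ and domain $[-1,1]$. No simulation is involved. For the geometric schedule we have $n=11$, $\kappa=1/2$ and $\lambda=1-1/4680$. Suppose that we want $\Pd\le10^{-3}$. By \eqref{leading}, it is necessary that $\lambda^N\le0.016$ and sufficient that $\lambda^N\le0.015$. The smallest admissible $N$ therefore lies between $19{,}300$ and $19{,}700$. A guarantee from \eqref{oldN} requires $2(1-1/8190)^N\le10^{-3}$, and so more than $62{,}000$ rounds. For the full schedule, \eqref{main} gives $\Pd\le\frac{37}{16}(\frac9{16})^N$, and $14$ rounds suffice.

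\section{Conclusion}

We have determined the decay rate of the born dead probability under LPS re-initialization for every schedule. For the geometric schedule we have determined the probability itself, up to an error that is uniform in the depth. For the full schedule, the logarithm of the critical depth jumps from order $m$ to order $m^2$ at the eighth round. This last result is asymptotic: our constant $C$ is very large, and the coefficient of $m^2$ remains undetermined. Finally, as in \cite{CHH}, the theorems concern only whether the initial network is constant. They do not guarantee that a surviving network trains well.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{T1}}\label{A1}

\textbf{Notation for all proofs.}
\begin{itemize}
\item $D_\ell$ is the event that $f^\ell\equiv0$ on $\Omega$. The first $\ell<n$ for which it occurs is $T$, with $T=\infty$ if there is none.
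\item $\F_\ell$ is the $\sigma$-field generated by $\theta^1,\dots,\theta^\ell$, and $H_\ell=P(D_\ell\mid\F_{\ell-1})$.
\item For $1\le\ell<n$ we put $u^\ell=(f^\ell(0),1)$. This vector has nonnegative entries.
\item For a nonzero vector $u\ge0$, we put $\Psi_q(u)=P(\sum_ju_jX_j\le0)$, where the $X_j$ are independent with law $\nu_q$.
\end{itemize}

The following reduction, and the idea of following a single input, are from \cite{Lu}.

\begin{lemma}\label{L1}
$\Pd=P(D_1\cup\dots\cup D_{n-1})$.
\end{lemma}
\begin{proof}
Each $D_\ell$ makes $y$ constant. Conversely, suppose that $f^{\ell-1}$ is nonconstant, as $f^0$ is. The rows of $W^\ell$ have densities and are independent of $f^{\ell-1}$. So almost surely every coordinate of $W^\ell f^{\ell-1}+b^\ell$ is nonconstant. The positive part of a nonconstant function is either nonconstant or identically zero. By induction, $y$ is almost surely nonconstant on $\{T=\infty\}$.
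\end{proof}

The next lemma is a consequence of the Moore--Shannon inequality of reliability theory \cite{MS,BES}, which is \eqref{MSineq} below.

\begin{lemma}\label{L2}
For every nonzero $u\ge0$, the ratio $\Psi_q(u)/q$ is nondecreasing on $(0,1/2]$ and equals $1$ at $q=1/2$. In particular, $\Psi_q(u)\le q$ on this interval.
\end{lemma}
\begin{proof}
Condition on the $|X_j|$. Almost surely none of the sums $\sum_j\pm u_j|X_j|$ is zero. Let $h(q)$ be the conditional probability that the sum is negative. Then $0<h<1$ on $(0,1)$, and $h(1/2)=1/2$ by symmetry. Let $I_j$ be the probability that flipping the $j$-th sign changes the sign of the sum. The event is increasing in the set of negative signs, so differentiation gives Russo's formula $h'=\sum_jI_j$. The Efron--Stein inequality for its indicator gives $h(1-h)\le q(1-q)\sum_jI_j$. Thus
\begin{equation}\label{MSineq}
q(1-q)h'\ge h(1-h).
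\end{equation}
It follows that $\log\frac h{1-h}-\log\frac q{1-q}$ is nondecreasing. It vanishes at $1/2$, so $h(q)\le q$ for $q\le1/2$. Inserting this in \eqref{MSineq} gives $qh'\ge h$ on that range, so $h(q)/q$ is nondecreasing there. Now average over the $|X_j|$, whose law does not depend on $q$.
\end{proof}

\noindent\textbf{Upper bound.} A first-layer neuron with parameters $(w,b)$ vanishes on $\Omega$ exactly when $b\le-c\|w\|_1$. Given $K_1$, this has probability $\kappa q_{K_1}$, independently for different neurons. Hence $P(D_1)=\kappa^{m_1}a_1$. For $\ell\ge2$, the event $D_\ell$ implies $\theta^\ell u^{\ell-1}\le0$. The rows of $\theta^\ell$ are independent given $K_\ell$, so Lemma \ref{L2} gives
\begin{equation}\label{hazard}
H_\ell\le\E\big[\Psi_{q_{K_\ell}}(u^{\ell-1})^{m_\ell}\,\big|\,\F_{\ell-1}\big]\le a_\ell .
\end{equation}
Therefore $P(T>\ell)\ge(1-a_\ell)P(T>\ell-1)$. Together with Lemma \ref{L1}, this proves both inequalities in \eqref{main}.

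\medskip\noindent\textbf{Lower bound.} Read absolute values and inequalities entrywise. Put $F^0=(c,\dots,c)$ and $F^j=|W^j|F^{j-1}+|b^j|$, so that $|f^j|\le F^j$ on $\Omega$. The event $E_\ell=\{|b^\ell|\ge|W^\ell|F^{\ell-1}\}$ involves only absolute values. Its probability is positive and depends neither on $N$ nor on the schedule. Independently of $E_\ell$, all entries of $b^\ell$ are negative with probability $a_\ell$. These two events together imply $D_\ell$. We may thus take $\gamma=\min_{\ell<n}P(E_\ell)$. The last assertion follows because $B\le\sum_{\ell<n}a_\ell$.\qed

\subsection{Proof of Theorem \ref{T2}}\label{A2}

Put $s=\lambda^N$. Since $p_\ell=2^{\ell-1}p_1$, Bernoulli's inequality gives $\lambda_\ell\le1-2^{\ell-1}(1-\lambda)\le\lambda^{2^{\ell-1}}$. For $N\ge1$ we obtain
\[
B-\kappa^{m_1}a_1\le\sum_{\ell=2}^{n-1}a_\ell\le2^{-m}\sum_{\ell\ge2}s^{2^{\ell-1}}\le\frac{2^{-m}s^2}{1-s^2}.
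\]
By \eqref{main}, this proves \eqref{leading}, and also \eqref{error} when $s\le1/2$. When $s>1/2$, it suffices to prove
\begin{equation}\label{goal}
B-\Pd\le(8+13c\sqrt{m_0})\,2^{-m}.
\end{equation}
This is trivial for $m=1$, so assume $m\ge2$.

\medskip\noindent\textbf{Reduction to single layers.} Since $a_\ell-H_\ell\ge0$ by \eqref{hazard}, for $\ell\ge2$ we have
\begin{align*}
P(T>\ell)&=(1-a_\ell)P(T>\ell-1)+\E\big[\mathbf 1_{\{T>\ell-1\}}(a_\ell-H_\ell)\big]\\
&\le(1-a_\ell)P(T>\ell-1)+a_\ell-P(D_\ell).
\end{align*}
Iterating from $P(T>1)=1-\kappa^{m_1}a_1$ yields
\begin{equation}\label{telescope}
B-\Pd\le\sum_{\ell=2}^{n-1}\big(a_\ell-P(D_\ell)\big).
\end{equation}

\noindent\textbf{Layers that are never selected.} In this step let $N=0$, so that all parameters are Gaussian, and write $P_0,\E_0$ for probability and expectation. The Gaussian width of a compact set $A\subset\R^d$ is $G(A)=\E\max_{z\in A}\mathbf Z\cdot z$, where $\mathbf Z=(Z_1,\dots,Z_d)$. It is invariant under translations. Since $\sigma$ is $1$-Lipschitz, the Sudakov--Fernique inequality \cite[Section 7.2]{V} gives $G(\sigma(A))\le G(A)$. Given a standard Gaussian $\mathbf Z\in\R^{m_\ell}$, the vector $(W^\ell)^T\mathbf Z$ is centered Gaussian with covariance $v_\ell^2\|\mathbf Z\|_2^2I$. Hence
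\[
\E_0\,G\big(\sigma(W^\ell A+b^\ell)\big)\le v_\ell\sqrt{m_\ell}\,G(A)=\sqrt{\frac2{m_{\ell-1}+1}}\,G(A).
\]
Put $w_\ell=\E_0G(f^\ell(\Omega))$ and $\vartheta=\sqrt{2/(m+1)}\le\sqrt{2/3}$. As $G(\Omega)=cm_0\sqrt{2/\pi}$, we get
\begin{equation}\label{width}
w_\ell\le\frac2{\sqrt\pi}\,c\sqrt{m_0}\,\vartheta^{\ell-1}\qquad(\ell\ge1).
\end{equation}

Now condition on $A=f^{\ell-1}(\Omega)$ and $z_0=f^{\ell-1}(0)$. The variable $\Delta=\max_{z\in A}\mathbf Z\cdot(z-z_0)$ is nonnegative with mean $G(A)$. The density of $Z_0$ is less than $1/2$. Thus a neuron of layer $\ell$ vanishes on $\Omega$ with probability
\[
P(Z_0+\mathbf Z\cdot z_0+\Delta\le0)\ge\tfrac12\big(1-G(A)\big)_+ .
\]
The neurons are independent and $(1-t)_+^k\ge1-kt$, so
\begin{equation}\label{untouched}
P_0(D_\ell)\ge2^{-m_\ell}(1-m_\ell w_{\ell-1}).
\end{equation}

\noindent\textbf{Summation.} Return to general $N$ and put $t_\ell=Np_\ell$. With probability at least $1-N\sum_{j\le\ell}p_j\ge1-2t_\ell$, none of the first $\ell$ layers is ever selected. Conditionally on this, $D_\ell$ has probability $P_0(D_\ell)$. Hence \eqref{untouched} gives $P(D_\ell)\ge2^{-m_\ell}(1-2t_\ell-m_\ell w_{\ell-1})$. Also $a_\ell\le2^{-m_\ell}e^{-t_\ell/4}$. Since $2^{-k}$ and $k2^{-k}$ are nonincreasing on the positive integers,
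\[
a_\ell-P(D_\ell)\le2^{-m}\Big(\min\{2t_\ell,e^{-t_\ell/4}\}+\min\{1,mw_{\ell-1}\}\Big).
\]
Because $t_{\ell+1}=2t_\ell$, the first minima sum to at most $4+\sum_{j\ge0}e^{-2^j/4}<6$, as one sees by separating $t_\ell\le1$ from $t_\ell>1$. Bound the second minimum by $1$ for $\ell=2,3$. For $\ell\ge4$, use \eqref{width} and $m\vartheta^2\le2$. The second minima then sum to at most
\[
2+\frac{4c\sqrt{m_0}}{\sqrt\pi\,(1-\sqrt{2/3})}\le2+13c\sqrt{m_0}.
\]
Now \eqref{telescope} gives \eqref{goal}.\qed

\subsection{Proof of Theorem \ref{T3}}\label{A3}

\textbf{Notation.}
\begin{itemize}
\item For $2\le\ell<n$, the matrices $\theta^\ell/v$ have independent entries with law $\nu_q$. The numbers $\mu$ and $g=mv\mu$ are as in \eqref{gain}.
\item For $u=(f,1)$ with $f\in[0,\infty)^m$, put $r(u)=\|u\|_1^2/\|u\|_2^2$. This measures how many coordinates carry the signal. Since $\|u\|_2\ge1$, we have $1\le r(u)\le\|u\|_1^2$.
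\item We fix $\alpha=10^{-9}$ and $\eta=10^{-5}$, and put $R(u)=\min\{r(u),\eta m\}$.
\end{itemize}

The bounds $(\kappa q)^m\le\Pd\le nq^m$ follow from Theorem \ref{T1}. Three estimates remain, and we begin with a concentration inequality. If $X,X'$ are independent with law $\nu_q$, then Jensen's inequality, the symmetry of $X-X'$ and the convexity of $\cosh$ give
\[
\E e^{t(X-\mu)}\le\E\cosh\big(t(X-X')\big)\le\E\cosh(2tX)=e^{2t^2}.
\]
So $\xi=\sum_ju_j(X_j-\mu)/\|u\|_2$ also satisfies $\E e^{t\xi}\le e^{2t^2}$. For independent copies $\xi_i$ and $t\ge0$, it follows that
\begin{equation}\label{tails}
P\Big(\sum_{i=1}^k\xi_i\le-t\Big)\le e^{-t^2/(8k)},\qquad
\E e^{\xi^2/16}=\E e^{\xi Z/\sqrt8}\le\E e^{Z^2/4}=\sqrt2 .
\end{equation}

The next lemma says that $r$ grows geometrically until it has order $m$. The failure probability decreases as $r$ grows.

\begin{lemma}\label{L3}
Suppose that $q\le3/8$ and $g\ge1.013$. Fix $u=(f,1)$ with $f\in[0,\infty)^m$. Let $\mathbf X$ be an $m\times(m+1)$ matrix with independent entries of law $\nu_q$, and put $f'=\sigma(v\mathbf Xu)$ and $u'=(f',1)$. Then
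\[
P\big(r(u')<1.01R(u)\big)\le2e^{-2\alpha mr(u)}.
\]
\end{lemma}
\begin{proof}
Write $r=r(u)$, and note that $0.19\le\mu\le1$. We have $(\mathbf Xu)_i=\|u\|_1(\mu+\xi_i/\sqrt r)$, with independent $\xi_i$ as above. Consider the conditions
\[
\sum_{i=1}^m\xi_i\ge-10^{-3}\mu m\sqrt r,\qquad\sum_{i=1}^m\xi_i^2\le16mr .
\]
By \eqref{tails}, the first fails with probability at most $\exp(-10^{-6}\mu^2mr/8)$, and the second with probability at most $2^{m/2}e^{-mr}$. Each of these is at most $e^{-2\alpha mr}$. Suppose that both conditions hold. Using $t\le\sigma(t)\le|t|$, we find
\[
\|f'\|_1\ge0.999\,mv\mu\|u\|_1\ge1.011\|u\|_1,\qquad\|f'\|_2\le5v\sqrt m\,\|u\|_1 .
\]
Consequently
\[
\frac1{r(u')}\le\frac{\|f'\|_2^2+1}{\|f'\|_1^2}\le\frac{25}{(0.999\mu)^2m}+\frac1{1.02\|u\|_1^2}
\le\frac{700}m+\frac1{1.02\,r}\le\frac{700\eta+1/1.02}{R(u)}\le\frac1{1.01R(u)}.\qedhere
\]
\end{proof}

\noindent\textbf{Upper bound for $N\ge8$.} Fix an absolute constant $m_*\ge1/\eta$ with $e^{\alpha m_*/200}\ge3$. For $m<m_*$, the claim follows from $\Pd\le nq^m$ by taking $C\ge m_*^2$. Let $m\ge m_*$. Then $R\ge1$, and $g\ge1.013$ by \eqref{gain}.

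We use a Foster--Lyapunov drift argument (see \cite{MT} for the general method) with the function $V(u)=e^{-\alpha mR(u)}\le1$. Outside the exceptional event of Lemma \ref{L3}, we have $R(u')\ge\min\{1.01R(u),\eta m\}$. With $\omega=e^{-\alpha m/200}\le1/3$, this gives
\begin{align*}
\E V(u')&\le e^{-1.01\alpha mR(u)}+e^{-\alpha\eta m^2}+2e^{-2\alpha mR(u)}\\
&\le3e^{-\alpha m/100}V(u)+e^{-\alpha\eta m^2}\le\omega V(u)+e^{-\alpha\eta m^2}.
\end{align*}
The step from $u^j$ to $u^{j+1}$ is the one in Lemma \ref{L3}. Hence
\begin{equation}\label{drift}
\E V(u^j)\le\omega^{j-1}+2e^{-\alpha\eta m^2}\qquad(1\le j<n).
\end{equation}

Next we bound the risk in a layer by $V$. The squared mean of $\nu_{3/8}$ is $1/(8\pi)$. So \eqref{tails} with $k=1$ gives $\Psi_{3/8}(u)\le e^{-r(u)/(64\pi)}\le e^{-r(u)/202}$. We apply Lemma \ref{L2}, the inequality $8/3<e$, and then $\min\{1,z\}\le z^{202\alpha}$, to obtain
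\[
\Psi_q(u)^m\le q^m\min\{1,e^{1-r(u)/202}\}^m\le q^me^{202\alpha m}V(u).
\]
Put $L=202\cdot200$, so that $e^{202\alpha m}=\omega^{-L}$. By \eqref{hazard} and \eqref{drift}, for $2\le\ell<n$,
\[
P(D_\ell)\le q^m\min\big\{1,\omega^{-L}\,\E V(u^{\ell-1})\big\}\le q^m\Big(\min\{1,\omega^{\ell-2-L}\}+2e^{202\alpha m-\alpha\eta m^2}\Big).
\]
Summing over $\ell$ and adding $P(D_1)\le q^m$ gives
\[
\Pd\le q^m\big(L+3+2ne^{202\alpha m-\alpha\eta m^2}\big).
\]
This implies the upper bound in \eqref{super}.

\medskip\noindent\textbf{Lower bound for $N\ge8$.} We exhibit two consecutive layers that kill every input. Let $2\le\ell\le n-2$, and suppose that
\begin{itemize}
\item every entry in the first row of $\theta^\ell/v$ is at least $\sqrt m$;
\item every entry in the first column of $\theta^{\ell+1}/v$ is at most $-2\sqrt m$;
\item the other $2m^2-1$ entries of these two matrices lie in $[-1,1]$.
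\end{itemize}
Fix $x\in\Omega$ and put $S=\|f^{\ell-1}(x)\|_1+1$. Then $f^\ell_1(x)\ge v\sqrt m\,S$, and $f^\ell_i(x)\le vS$ for $i\ge2$. Since $mvS\ge mv\ge1$,
\[
1+\sum_{i\ge2}f_i^\ell(x)\le2mvS\le2\sqrt m\,f^\ell_1(x).
\]
Thus $f^{\ell+1}(x)=0$ for every $x$, and $D_{\ell+1}$ occurs. Since $P(|Z|\ge t)\ge\frac12e^{-(t+1)^2/2}$ for $t\ge0$, the three conditions hold with probability at least
\[
\Big(\tfrac12P(|Z|\ge\sqrt m)\Big)^{m+1}\Big(qP(|Z|\ge2\sqrt m)\Big)^mP(|Z|\le1)^{2m^2}\ge q^me^{-Cm^2}.
\]
The layers $2,\dots,n-1$ contain $\lfloor n/2\rfloor-1$ disjoint consecutive pairs, and these pairs are independent. This completes the proof of \eqref{super}.

\medskip\noindent\textbf{Lower bound for $N\le7$.} Now $\|\E W^\ell\|=g\le0.978$ for $2\le\ell<n$, where $\|\cdot\|$ is the operator norm. Multiplying the entries of $W^\ell/v$ by independent uniform signs produces a standard Gaussian $m\times m$ matrix. The expected norm of such a matrix is at most $2\sqrt m$ \cite[Section 7.3]{V}. Symmetrization therefore gives $\E\|W^\ell-\E W^\ell\|\le4v\sqrt m\le4\sqrt{2/m}$. Hence $\E\|W^\ell\|\le0.99$ once $m$ exceeds an absolute constant.

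Put $Y_\ell=\sqrt m\max_{x\in\Omega}\|f^\ell(x)\|_2$. As $\sqrt m\,\E\|b^\ell\|_2\le mv\le2$, we have
\begin{equation}\label{Ydrift}
\E[Y_\ell\mid\F_{\ell-1}]\le0.99\,Y_{\ell-1}+2\qquad(2\le\ell<n).
\end{equation}
Suppose that $Y_{\ell-1}\le600$. A neuron $(w,b)$ of layer $\ell$ then vanishes on $\Omega$ whenever $\|w\|_2\le v\sqrt{2m}$ and $b\le-850v$. By Markov's inequality and independence, this has probability at least $\tau:=\frac12q_7P(|Z|\ge850)$. Put $\rho=\tau^m/3\le0.005$. We have shown that $H_\ell\ge3\rho$ on $\{Y_{\ell-1}\le600\}$.

Let $M_\ell=\mathbf 1_{\{T>\ell\}}(1+\rho Y_\ell)$. On $\{T>\ell-1\}$, \eqref{Ydrift} gives
\[
\E[M_\ell\mid\F_{\ell-1}]\le1-H_\ell+2\rho+0.99\rho Y_{\ell-1}\le1-\rho+0.995\rho Y_{\ell-1}\le(1-\rho)M_{\ell-1}.
\]
The middle inequality uses $H_\ell\ge3\rho$ if $Y_{\ell-1}\le600$, and $0.005Y_{\ell-1}\ge3$ otherwise. On $\{T\le\ell-1\}$ we have $M_\ell=M_{\ell-1}=0$. Hence
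\[
1-\Pd\le\E M_{n-1}\le(1+\rho\,\E Y_1)(1-\rho)^{n-2}.
\]
The expected squared Frobenius norm of $\theta^1$ is $2$, so $\E Y_1\le\sqrt{2m}\,(1+c\sqrt{m_0})$. Since $\rho\sqrt{2m}\le1$ and $\rho\ge e^{-Cm}$, we obtain \eqref{sub}.

\medskip\noindent\textbf{The critical depth.} For $N\le7$ and large $m$, \eqref{sub} gives $2^{m-1}\le n_*\le e^{2Cm}$. For $N\ge8$ and $m$ so large that $C2^{-m}\le1/4$, \eqref{super} gives
\[
\frac{1}{4C}\,q^{-m}e^{m^2/C}\le n_*\le6\,q^{-m}e^{Cm^2}.
\]
Taking logarithms, with $\log q^{-m}=m\log2+mN\log(4/3)$, finishes the proof.\qed

\end{document}
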